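# Unavoidable Dilution in Interval Mass Assignment Projection: Exact Rates for Additive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that represents the world with an interval mass assignment (IMA) must enclose the true outcome of a plan in a possibly larger set of distributions. We ask how much of the resulting error in expected utility is forced by the representation, whatever projection rule is used. We study $n$-step plans whose state records the outcome of each step, and we require one IMA to serve all utilities that are sums of step rewards in $[0,1]$. For actions without conditions, the least possible error equals a sum of values of one-step zero-sum games, up to $O(\sqrt{n\log n})$, and a new projection rule attains it. When these actions are given by IMAs, each value is at most $\gamma=0.2823\ldots$, and this constant is best possible. Doan's rule, and every sound ordinary mass assignment, can lose almost $1$ per step. For a repeated mixing action whose conditions test the previous outcome, we give a limit formula for the optimal error per step and prove a dichotomy. Either the action has a description on which Doan's rule is exact, or every sound rule has error linear in $n$.

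## Introduction

A planner that works with imprecise probabilities needs a fixed format for its knowledge of the world. Doan (1996) proposed the *interval mass assignment*, a list of sets of states that each carry a probability interval. IMAs are more expressive than the mass assignments of Chrisman (1992), yet their expected utility bounds can be computed greedily. Doan projects a plan by multiplying intervals along the paths of a projection tree. We call this the *product rule*.

Doan considered whether repeated projection dilutes the model. He argued from experiments that the bounds remain useful, and stated that they are the tightest possible when each focal element meets a single condition of the action. Later work found the rule loose and replaced IMAs with trees (Doan & Haddawy 1996; Ha & Haddawy 1996). A question that seems not to have been asked is whether the fault lies with the rule or with the format. For a given plan, how tight is the *best* sound IMA?

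The question is an optimization over all IMAs on an exponentially large state space. We answer it for additive utilities, and for states that record the outcome of every step.

- For actions without conditions, the optimum reduces to a game played on a single step (Theorem 1). It is attained, up to lower-order terms, by a rule that assigns random prices to outcomes and keeps the histories that fit a budget.
- When such an action is given by an IMA, the value of its game is the optimum of a linear program. The supremum of this value over all IMAs is $\gamma=0.2823\ldots$ (Theorem 2).
- Both the intervals and a change of rule are needed for this guarantee. On some plans the product rule and all sound mass assignments are nearly vacuous (Theorem 3).
- For a repeated mixing action with conditions on the previous outcome, the optimal error per step converges to a limit of game values (Theorem 4). We determine exactly when it is zero (Theorem 5).

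The next section reviews the representation. We then treat actions without conditions, compute their rates, and turn to actions with conditions. Related work is discussed at the end.

## The IMA Representation

**Worlds** All state spaces are finite. An IMA $M$ is a list of branches $\langle[l_i,u_i],B_i\rangle$. The *focal elements* $B_i$ are nonempty sets of states, and $\sum l_i\le1\le\sum u_i$. Branches with the same focal element can be merged by adding their intervals and capping at $1$.

The set $\wp(M)$ consists of the distributions obtained by choosing masses in the intervals with sum $1$ and spreading each mass over its focal element. A *mass assignment* has $l_i=u_i$ for all $i$, so it is the law of a random nonempty set. Write
$$\overline P_M(A)=\max_{P\in\wp(M)}P(A),\qquad EU_{max}(M,G)=\max_{P\in\wp(M)}E_P\,G .$$
Put $\sigma=1-\sum l_i$ and $w_i=u_i-l_i$. Let $l(A)$ and $w(A)$ be the sums of the $l_i$ and of the $w_i$ over the branches whose focal element meets $A$.

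The following lemma restates Doan's greedy evaluation; see also Denœux (1999).

**Lemma 1** *For every event $A$ and every function $G\ge0$,*
$$\overline P_M(A)=l(A)+\min\{\sigma,w(A)\},\tag{1}$$
$$EU_{max}(M,G)=\int_0^\infty\overline P_M(G>\tau)\,d\tau.\tag{2}$$
*A distribution $P$ lies in $\wp(M)$ iff $P(A)\le\overline P_M(A)$ for all $A$. If $P\in\wp(M)$ attains $EU_{max}(M,G)$ for a real function $G$, then $P(G>\tau)=\overline P_M(G>\tau)$ for all $\tau$.*

*Proof.* Give each branch its lower bound. Hand out the remaining mass $\sigma$ in decreasing order of $\max_{B_i}G$, up to $w_i$ per branch. Put the mass of each branch on a maximizer of $G$ in $B_i$. Every event $A=\{G>\tau\}$ then receives $l(A)+\min\{\sigma,w(A)\}$, and no member of $\wp(M)$ gives it more. This proves (1) and (2).

If $P\le\overline P_M$, then (2) gives $E_PG\le EU_{max}(M,G)$ for all $G$, so $P$ lies in the compact convex set $\wp(M)$. For the last claim, shift $G$ to be nonnegative. The two sides are then ordered, right-continuous step functions of $\tau$ with equal integrals. ∎

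**Actions and Plans** Step $t$ of a plan writes an outcome $x_t\in\Omega_t$ into an attribute of its own. A final state is therefore a history $x=(x_1,\dots,x_n)$.

An action *without conditions* is a nonempty compact convex set $K_t$ of distributions on $\Omega_t$. In Doan's model $K_t$ is represented by an IMA. His semantics lets the distribution be chosen separately in each state. The result of the plan is thus the set $exec$ of all laws under which the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ always lies in $K_t$.

Write $\overline E(G)=\max_{P\in exec}E_PG$ and $h_t(V)=\max_{p\in K_t}p\cdot V$. We abbreviate the additive utility $x\mapsto\sum_tU_t(x_t)$ by $\sum U_t$. For actions without conditions, $\overline E(\sum U_t)=\sum h_t(U_t)$.

**Loss** An IMA $M$ on histories is *sound* if $\wp(M)\supseteq exec$. Its *loss* is
$$\max_{U_t\in[0,1]^{\Omega_t}}\Big[EU_{max}\Big(M,\sum U_t\Big)-\overline E\Big(\sum U_t\Big)\Big].$$
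Replacing $U_t$ by $1-U_t$ shows that this is also the worst error of the lower utility bound. Let $L_n$ be the infimum of the loss over all sound IMAs. We place no limit on the number of branches or on the cost of finding them.

## Actions without Conditions

**The Pricing Game** It will be useful to allow a more general goal. Fix a nonempty compact class $\mathcal U_t\subseteq[0,1]^{\Omega_t}$ of step rewards and a continuous *target* $g_t:\mathcal U_t\to\mathbb R$. The *excess* of $M$ is
$$\max_{U_t\in\mathcal U_t}\Big[EU_{max}\Big(M,\sum U_t\Big)-\sum g_t(U_t)\Big].$$
In the *standard case*, $\mathcal U_t$ is the whole cube and $g_t=h_t$, so the excess is the loss.

Consider one step and drop the index $t$. A *price vector* is a $c\in[0,1]^\Omega$ with $\min c=0$. In the *pricing game*, the minimizer picks a price vector $c$ and the maximizer picks a pair $(U,V)\in\mathcal U\times[0,1]^\Omega$. The payoff is
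$$\big[\max(U-c)-g(U)\big]+\big[h(V)-\max(V-c)\big],$$
where the maxima are over outcomes. For a distribution $\mu$ on price vectors, put $\varphi_\mu(V)=E_{c\sim\mu}\max(V-c)$.

A zero-sum game with compact strategy sets and a continuous payoff has a value and optimal mixed strategies (Glicksberg 1952). Here the value is
$$\delta=\min_\mu\Big\{\max_{U\in\mathcal U}\big[\varphi_\mu(U)-g(U)\big]+\max_{V\in[0,1]^\Omega}\big[h(V)-\varphi_\mu(V)\big]\Big\}.\tag{3}$$

The second maximum has a transport interpretation. For a distribution $p$ on $\Omega$,
$$\min_{c\sim\mu,\ X\sim p}E\,c(X)=\max_{V\in[0,1]^\Omega}\big[p\cdot V-\varphi_\mu(V)\big],\tag{4}$$
where the minimum is over couplings. With $V$ ranging over $\mathbb R^\Omega$, this is Kantorovich duality (Villani 2009, Theorem 5.10). To restrict to the cube, shift $V$ so that $\max V=1$ and raise its negative entries to $0$. Since $\max(V-c)\ge0$, raising them leaves $\varphi_\mu(V)$ unchanged, and it does not decrease $p\cdot V$.

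**Projecting Plans** A strategy of the minimizer yields a projection rule.

**Budget Rule** *Given price distributions $\mu_t$ and allowances $b_t\ge0$, draw $c_t\sim\mu_t$ independently and form the random set*
$$S=\Big\{x:\ \sum_tc_t(x_t)\le\sum_tb_t+r\Big\},\qquad r=\sqrt{\tfrac12n\ln n}.$$
*Return the IMA that has a branch $\langle[0,\Pr(S=B)],B\rangle$ for each value $B$ of $S$, and one more branch that gives the interval $[0,1/n]$ to the set of all histories.*

The set $S$ is nonempty because every price vector has a zero.

**Lemma 2** *Let $M$ be the output of the Budget Rule.*

*(a) For all $U_t\in[0,1]^{\Omega_t}$, we have $EU_{max}(M,\sum U_t)\le\sum_t(\varphi_{\mu_t}(U_t)+b_t)+r+1$.*

*(b) Let $P$ be a law on histories. Suppose that every conditional law $p$ of $X_t$ given the earlier outcomes satisfies $p\cdot V\le\varphi_{\mu_t}(V)+b_t$ for all $V\in[0,1]^{\Omega_t}$. Then $P\in\wp(M)$.*

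*Proof.* (a) Each $x\in S$ satisfies $\sum U_t(x_t)\le\sum\max(U_t-c_t)+\sum b_t+r$. Take expectations. The last branch contributes at most $n\cdot\frac1n=1$.

(b) Generate the pairs $(c_t,X_t)$ in order. Given the earlier pairs, let $p=P(X_t=\cdot\mid X_1,\dots,X_{t-1})$. Draw $(c_t,X_t)$ from a coupling of $\mu_t$ and $p$ with $E\,c_t(X_t)\le b_t$, which exists by (4). Then $X$ has law $P$, and the $c_t$ are independent with laws $\mu_t$.

The variables $c_t(X_t)$ lie in $[0,1]$ and have conditional means at most $b_t$. The martingale form of Hoeffding's (1963) inequality therefore gives $\Pr(X\notin S)\le e^{-2r^2/n}=1/n$. For every nonempty $A$, it follows from (1) that
$$P(A)\le\min\{1,\Pr(S\cap A\ne\emptyset)+1/n\}=\overline P_M(A).$$
Lemma 1 completes the proof. ∎

**Comparing Utilities** A strategy of the maximizer constrains every IMA, however it was built. The next lemma shows that an inequality between two random rewards on one step carries over to whole plans.

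**Lemma 3** *Let $(U_t,V_t)$, $t=1,\dots,n$, be independent random pairs of vectors in $[0,1]^{\Omega_t}$. Suppose that*
$$E\max(U_t-c)\ge E\max(V_t-c)+\kappa_t$$
*for every price vector $c$. Then every IMA $M$ on histories satisfies*
$$E\,EU_{max}\Big(M,\sum U_t\Big)\ge E\,EU_{max}\Big(M,\sum V_t\Big)+\sum\kappa_t-e\sqrt n.$$

*Proof.* Let $G_1=\sum U_t+z$ and $G_2=\sum V_t+\sum\kappa_t+z$, where the constant $z$ makes both nonnegative. For a set $S$ of histories put $\alpha_j(S)=E\max_SG_j$, with $\max_\emptyset=0$.

We first show that
$$\alpha_1(S)\ge\alpha_2(S)\quad\text{for every }S.\tag{5}$$
Let $S$ be nonempty, and replace $U_t$ by $V_t+\kappa_t$ one index at a time. At index $t$, condition on all the other pairs. The maximum over $S$ takes the form $\max_v(U_t(v)+f(v))$. Here $f(v)$ is the largest sum of the other terms over histories in $S$ with $x_t=v$, or $-\infty$ if there are none.

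Put $c=\min\{1,\max f-f\}$, which is a price vector. Every $W\in[0,1]^{\Omega_t}$ satisfies $\max(W+f)=\max f+\max(W-c)$, because an outcome whose price was cut to $1$ cannot beat an outcome of price $0$. By hypothesis, the replacement does not increase the expectation. This proves (5).

Next we bound the fluctuations. If a function of $n$ independent arguments changes by at most $1$ when one argument changes, then its variance is at most $n/4$ (Boucheron, Lugosi, & Massart 2013, Corollary 3.2). Hence
$$E\,\big|\max_SG_j-\alpha_j(S)\big|\le\sqrt n/2\quad\text{for every }S.\tag{6}$$

If $\sigma=0$, the lemma follows by averaging (5) over the focal elements. Otherwise, select each branch independently with probability $1-e^{-w_i/\sigma}$, and let $R$ be the union of the selected focal elements. Then $R$ meets $A$ with probability $1-e^{-w(A)/\sigma}$, so
$$\min\{\sigma,w(A)\}=\sigma\,D\big(\Pr(R\cap A\neq\emptyset)\big),\qquad D(y)=\min\{1,-\ln(1-y)\}.$$
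The function $D$ is nondecreasing and has Lipschitz constant $e$. For a nonnegative function $Z$ of $R$, define
$$\mathcal D[Z]=\int_0^\infty D\big(\Pr\nolimits_R(Z>\tau)\big)\,d\tau.$$
This functional is monotone and satisfies $|\mathcal D[Z]-\mathcal D[Z']|\le e\,E_R|Z-Z'|$. By (1) and (2),
$$EU_{max}(M,G_j)=\sum_il_i\max_{B_i}G_j+\sigma\,\mathcal D\big[\max_RG_j\big].$$
Take expectations over the rewards. By (6), the result lies within $e\sqrt n/2$ of
$$\sum_il_i\,\alpha_j(B_i)+\sigma\,\mathcal D[\alpha_j(R)].$$
By (5), this quantity is at least as large for $j=1$ as for $j=2$. ∎

The two lemmas together determine the best sound IMA up to lower-order terms. The error terms do not depend on the actions or on the numbers of outcomes.

**Theorem 1** *Consider a plan of $n$ actions without conditions, and let $\delta_t$ be the value of the pricing game at step $t$. Every sound IMA has excess at least $\sum\delta_t-e\sqrt n$. With suitable prices and allowances, the Budget Rule returns a sound IMA with excess at most $\sum\delta_t+\sqrt{\frac12n\ln n}+1$. In the standard case, therefore,*
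$$\sum_t\delta_t-e\sqrt n\ \le\ L_n\ \le\ \sum_t\delta_t+\sqrt{\tfrac12n\ln n}+1.$$

*Proof.* Let $\mu_t$ attain (3), and let $b_t$ be the second maximum there. Taking $V=0$ shows that $b_t\ge0$. Lemma 2(b) gives soundness, and Lemma 2(a) bounds the excess.

For the lower bound, draw the pairs $(U_t,V_t)$ independently from optimal strategies of the maximizer. Optimality says that the hypothesis of Lemma 3 holds with
$$\kappa_t=\delta_t+E\,g_t(U_t)-E\,h_t(V_t).$$
If $M$ is sound, then $EU_{max}(M,\sum V_t)\ge\sum h_t(V_t)$. Lemma 3 now gives
$$E\Big[EU_{max}\Big(M,\sum U_t\Big)-\sum g_t(U_t)\Big]\ge\sum\delta_t-e\sqrt n.\qquad∎$$

The next lemma identifies the games of value zero when a step without rewards is allowed no error.

**Lemma 4** *Suppose that $0\in\mathcal U$ and $g(0)=0$. Then $\delta\ge0$. Equality holds iff some mass assignment $m$ on $\Omega$ satisfies $K\subseteq\wp(m)$ and $EU_{max}(m,U)\le g(U)$ for all $U\in\mathcal U$.*

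*Proof.* Since $\varphi_\mu(0)=0$, both maxima in (3) are nonnegative. If $\delta=0$, both vanish at an optimal $\mu$. Let $m$ be the law of the zero set of $c\sim\mu$. By (4), each $p\in K$ has a coupling with $c(X)=0$ almost surely, so $p\in\wp(m)$. Also $EU_{max}(m,U)\le\varphi_\mu(U)\le g(U)$.

Conversely, draw $B\sim m$ and put $c=1-1_B$. Then $\varphi_\mu=EU_{max}(m,\cdot)$ on the cube, and both maxima vanish. ∎

## Computing the Rate

For an action $K=\wp(M)$, let $\delta(M)$ be the value of the standard pricing game. By Theorem 1, $\delta(M)$ is the limit of $L_n/n$ when the action is repeated.

**The Worst Case** Let $\lambda_*\approx1.6946$ be the root in $(1,2)$ of $\lambda^2e^{-\lambda}=\ln\lambda$, and let $a_*=(\ln\lambda_*)/\lambda_*$. Define
$$F(a,\lambda)=1-a-e^{-\lambda a}+e^{-\lambda},\qquad\gamma=F(a_*,\lambda_*)=0.2823\ldots$$
The partial derivatives $F_a=\lambda e^{-\lambda a}-1$ and $F_\lambda=e^{-\lambda}(ae^{\lambda(1-a)}-1)$ vanish at $(a_*,\lambda_*)$. The first decreases in $a$. The second changes sign once in $\lambda$, from negative to positive. Thus
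$$F(a,\lambda_*)\le\gamma\le F(a_*,\lambda)\qquad(0\le a\le1,\ \lambda\ge0).\tag{7}$$

For integers $2\le k<q$, let $M_{q,k}$ be the IMA on $q$ outcomes that gives each singleton the interval $[0,1/k]$. Its upper probability is $\min\{1,|A|/k\}$. The IMA $M_{3,2}$ is the example, due to Vu Ha, that Doan (1996) uses to separate IMAs from mass assignments.

**Theorem 2** *For every IMA $M$,*
$$\delta(M)=\min_m\Big\{\max_A\big[\overline P_m(A)-\overline P_M(A)\big]+\max_A\big[\overline P_M(A)-\overline P_m(A)\big]\Big\},\tag{8}$$
*where $m$ ranges over all mass assignments on $\Omega$. Moreover, $\delta(M)\le\gamma\sigma\le\gamma$ and $\sup_{q,k}\delta(M_{q,k})=\gamma$.*

*Proof.* Given $m$, use the prices $c=1-1_B$ with $B\sim m$. By (2),
$$\varphi_\mu(U)-h(U)=\int_0^1\big[\overline P_m(U>\tau)-\overline P_M(U>\tau)\big]d\tau,$$
which proves "$\le$" in (8). Given $\mu$, let $m$ be the law of $\{v:c(v)\le\xi\}$, with $\xi$ uniform on $[0,1]$ and independent of $c$. Then $\varphi_\mu(1_A)=\overline P_m(A)$ for all $A$. Restricting $U$ and $V$ in (3) to indicators proves "$\ge$".

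*The upper bound.* We may assume $\sigma>0$. Put $W=\sum w_i$ and $\rho=W/\sigma\ge1$. Draw $1+N$ branches independently with probabilities $w_i/W$, where $N$ is Poisson with mean $\nu$. Let $R$ be the union of their focal elements. Let $m$ give mass $l_i$ to each $B_i$ and distribute the remaining mass $\sigma$ according to the law of $R$. With $y=w(A)/W$, we have
$$\overline P_m(A)-\overline P_M(A)=\sigma\big[\psi(y)-\min\{1,\rho y\}\big],\qquad\psi(y)=1-(1-y)e^{-\nu y}.$$
It suffices to choose $\nu$ so that the bracket always lies in $[-e^{-\lambda_*},\ \gamma-e^{-\lambda_*}]$. This interval contains $0$, by (7) with $a=0$.

If $1-1/\rho\le e^{-\lambda_*}$, take $\nu=0$. The bracket then lies between $-(1-1/\rho)$ and $0$.

Otherwise choose $\nu$ with $\psi(1/\rho)=1-e^{-\lambda_*}$. The function $\psi$ is concave and increasing with $\psi(0)=0$. Hence $\psi(y)\ge(1-e^{-\lambda_*})\min\{1,\rho y\}$, and the bracket is at least $-e^{-\lambda_*}$. For $y\ge1/\rho$ the bracket is at most $0$. For $y\le1/\rho$, concavity of $\ln(1-\psi)$ gives $1-\psi(y)\ge e^{-\lambda_*\rho y}$. The bracket is then at most $F(\rho y,\lambda_*)-e^{-\lambda_*}\le\gamma-e^{-\lambda_*}$.

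*Sharpness.* Take $M=M_{q,k}$ and draw $k$ independent uniform outcomes. Let $A'$ be the set of all outcomes drawn, and let $A$ be the set of the first $j=\lceil a_*k\rceil$. Put $a=j/k$. Then $\overline P_M(A)\le a$, and counting coincident pairs of draws gives $E\,\overline P_M(A')\ge1-k/(2q)$.

A fixed set $B$ misses $A'$ with probability $z=(1-|B|/q)^k$, and it misses $A$ with probability $z^a$. Use $A$ in the first maximum of (8) and $A'$ in the second, and average. This gives
$$\delta(M_{q,k})\ge\min_{0\le z\le1}(1-a-z^a+z)-\frac{k}{2q}.$$
Let $k\to\infty$ with $k/q\to0$. Then $a\to a_*$ and $z^a\to z^{a_*}$ uniformly in $z$. By (7) with $z=e^{-\lambda}$, the right side tends to $\gamma$. ∎

**Comparison with Earlier Rules** By Theorems 1 and 2, any plan of $n$ IMA actions without conditions can be projected with loss at most $\gamma n+O(\sqrt{n\log n})$. The following theorem shows that neither the product rule nor mass assignments admit such a guarantee with any constant below $1$.

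**Theorem 3** *For $n$ repetitions of $M_{q,k}$, the product rule has loss at least*
$$n\Big(1-\frac1k-\frac{\ln k}{\ln q}\Big)-1,$$
*and every sound mass assignment on histories has loss at least*
$$n\Big(1-\frac1k-\frac{k-1}{q}\Big).$$

*Proof.* For a history $y$, let $G_y(x)$ count the steps with $x_t=y_t$. This utility is additive, and $\overline E(G_y)=n/k$.

The product rule gives each history the interval $[0,k^{-n}]$. Let $j=\lceil n\ln k/\ln q\rceil$. There are $q^j\ge k^n$ histories that agree with $y$ after step $j$, so the rule admits the uniform distribution on them. Its bound for $G_y$ is therefore at least $n-j$.

Now let $S$ be a focal element of positive mass in a sound mass assignment. Then $P(S)>0$ for all $P\in exec$. Call a partial history *open* if every admissible way of continuing from it reaches $S$ with positive probability. The empty history is open, and a complete open history belongs to $S$.

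An incomplete open history has at least $q-k+1$ open one-step extensions. Otherwise we could put probability $1/k$ on each of $k$ extensions that are not open, and then avoid $S$ with certainty.

Draw $y$ uniformly and walk through open histories, following $y_t$ whenever that extension is open. The walk ends in $S$ and has at least $n(q-k+1)/q$ agreements with $y$ in expectation. Averaging over the focal elements shows that for some $y$ the bound on $G_y$ is at least this large. ∎

**An Example** For Ha's IMA we have $\delta(M_{3,2})=1/6$. The uniform mass assignment on pairs gives "$\le$" in (8). For the converse, note that a nonempty subset of three outcomes meets a random pair with probability at most $1/3$ higher than it meets a random singleton. The true upper probabilities of a pair and a singleton differ by $1/2$.

The product rule loses at least $0.27n$ on this action for large $n$. Indeed, the number of histories that agree with a given $y$ in exactly $\lceil0.77n\rceil$ places is $2^{(1.008\ldots+o(1))n}$, which exceeds $2^n$. The action has a single condition. Doan's statement about tightness therefore fails for long plans with interval probabilities, even if "tightest" means best among IMAs.

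## Actions with Conditions

**Action Model** We now repeat an action whose conditions test the previous outcome. All steps share an outcome set $\Omega$, and the initial outcome $x_0$ is fixed. Under a law in $exec$, the conditional law of $X_t$ given the past lies in $K(X_{t-1})$, where $K(s)=\wp(M_s)$ for an IMA $M_s$. Write $\overline P_s$ and $h_s$ for the upper probability and the upper expectation of $K(s)$.

We call the action *mixing* if it has two properties.

1. Every outcome can be reached from every other with positive upper probability, in some number of steps.
2. No event that can be forced from one outcome is impossible from another. That is,
$$\theta=\max_{s,s',A}\big[\overline P_s(A)-\overline P_{s'}(A)\big]<1.$$

Define $(TV)(s)=h_s(V)$ and $\operatorname{osc}V=\max V-\min V$. We have $\min V\le TV\le\max V$, and (2) gives $\operatorname{osc}TV\le\theta\operatorname{osc}V$. Hence $T^dV$ converges to a constant $h_\infty(V)$, with
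$$|T^dV-h_\infty(V)|\le\theta^d\operatorname{osc}V.\tag{9}$$
The functional $h_\infty$ is sublinear and monotone, and it commutes with adding constants. It is therefore the upper expectation of a compact convex set $K_\infty$ of distributions.

Moreover, $h_\infty(1_s)>0$ for every $s$. By sublinearity this holds for some $s$. It then spreads to all outcomes by property 1, because $h_\infty(1_v)=h_\infty(T1_v)\ge\overline P_s(\{v\})\,h_\infty(1_s)$.

**The Rate** Let $K^{(\ell)}$ be the compact convex set of laws on $\Omega^\ell$ that draw the first outcome from a member of $K_\infty$ and then follow the action. Let $H_\ell$ be its upper expectation. Thus $H_\ell(G)=h_\infty(W_G)$, where $W_G(s)$ is the largest expectation of $G$ given that the first outcome is $s$.

Consider the pricing game for $K^{(\ell)}$ whose rewards are the functions $\frac1\ell\sum_{t\le\ell}U_t$ with $U_t\in[0,1]^\Omega$, and whose target is $H_\ell$. Let $\delta^{(\ell)}$ be its value. Lemma 4 and the choice $c=0$ show that $0\le\delta^{(\ell)}\le1$.

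**Theorem 4** *For a repeated mixing action, the limit $\delta^{(\infty)}=\lim L_n/n$ exists and does not depend on $x_0$. For all $\ell,d\ge1$, with $\eta=\ell/(\ell+d)$,*
$$\eta\,(\delta^{(\ell)}-2\theta^d)\ \le\ \delta^{(\infty)}\ \le\ \eta\,(\delta^{(\ell)}+2\theta^d)+1-\eta.\tag{10}$$
*In particular, $\delta^{(\infty)}=\lim_\ell\delta^{(\ell)}$.*

*Proof.* Cut the plan into $N=\lfloor n/(\ell+d)\rfloor$ blocks and a remainder. Each block consists of a gap of $d$ steps followed by a *window* of $\ell$ steps. Put $\varepsilon=\theta^d$.

Let $G$ be a $[0,1]$-valued function of one window. Given a history that ends in $s$ just before the block, the largest conditional expectation of $G$ is $(T^{d+1}W_G)(s)$. By (9) this is within $\varepsilon$ of $H_\ell(G)$. The largest value can be pursued in each block separately, so functions $G_1,\dots,G_N$ of successive windows satisfy
$$\Big|\overline E\Big(\sum G_j\Big)-\sum H_\ell(G_j)\Big|\le N\varepsilon.\tag{11}$$

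For the lower bound, let $M$ be sound and project its focal elements onto the windows. This does not change $EU_{max}$ for functions of the windows. Apply Lemma 3 to the $N$ windows, with pairs $(G_j,V_j)$ drawn from an optimal strategy of the maximizer as in Theorem 1. Soundness, together with (11) for both $\sum V_j$ and $\sum G_j$, gives
$$E\Big[EU_{max}\Big(M,\sum G_j\Big)-\overline E\Big(\sum G_j\Big)\Big]\ge N(\delta^{(\ell)}-2\varepsilon)-e\sqrt N.$$
The utility $\ell\sum G_j$ is a sum of step rewards in $[0,1]$. Thus $\liminf L_n/n$ is at least the left side of (10).

For the upper bound, let $\mu$ be optimal in the window game, and let $b$ be the second maximum in (3). Under any $P\in exec$, the conditional law $p$ of a window given the earlier windows satisfies
$$p\cdot V\le H_\ell(V)+\varepsilon\le\varphi_\mu(V)+b+\varepsilon$$
for all $[0,1]$-valued $V$. Apply the Budget Rule to the $N$ windows with allowances $b+\varepsilon$, leaving all other coordinates unconstrained. The resulting IMA $M$ is sound by Lemma 2(b).

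Any sum of step rewards in $[0,1]$ can be written as $\ell\sum G_j+G'$, where the $G_j$ are rewards of the window game and $0\le G'\le n-N\ell$. By Lemma 2(a) and (11), the loss of $M$ is at most
$$\ell N(\delta^{(\ell)}+2\varepsilon)+(n-N\ell)+o(n).$$
Thus $\limsup L_n/n$ is at most the right side of (10).

Both limits therefore lie within $2\theta^d+d/\ell$ of $\delta^{(\ell)}$. Take $d=\lceil\sqrt\ell\,\rceil$ and let $\ell\to\infty$. ∎

**When Dilution Can Be Avoided** The rate vanishes only when all imprecision can be expressed by set-valued effects, and the choice within such an effect has no influence on the next step.

**Theorem 5** *For a repeated mixing action, the following are equivalent.*

*(i) $\delta^{(\infty)}=0$.*

*(ii) Each $K(s)$ equals $\wp(m_s)$ for a mass assignment $m_s$, and $K(y)=K(z)$ whenever $y$ and $z$ lie in a common focal element of positive mass of some $m_s$.*

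*(iii) The action has a description on which the product rule has loss zero for every $n$.*

*Proof.* Clearly (iii) implies (i).

*(ii) implies (iii).* Take as conditions the classes of outcomes with equal $K(\cdot)$, and attach to each class one mass assignment as in (ii). Every focal element lies within a single class. The product rule therefore returns the law of $B_1\times\dots\times B_n$, where $B_0=\{x_0\}$ and $B_t$ is drawn from the mass assignment of the class containing $B_{t-1}$.

This output is sound, since any $P\in exec$ can be generated by drawing $B_t$ and then choosing $X_t\in B_t$ in a way that depends on the past. Choosing $X_t$ to maximize $U_t$ on $B_t$ gives a law in $exec$ that attains the projected bound for $\sum U_t$.

*(i) implies (ii).* By (10), $\delta^{(3)}\le2\theta^d$ for every $d$, so $\delta^{(3)}=0$. Lemma 4 gives a mass assignment $m$ on $\Omega^3$ with $K^{(3)}\subseteq\wp(m)$ and $EU_{max}(m,G)=H_3(G)$ for the rewards of the window game. By scaling and shifting, the equality holds for every additive $G$. The last claim of Lemma 1 now yields the following.

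> (∗) If $G$ is additive and $P$ maximizes $E_PG$ over $K^{(3)}$, then $P(G>\tau)=H_3(1_{G>\tau})=\overline P_m(G>\tau)$ for all $\tau$. In particular, all maximizers give $G$ the same distribution.

Apply (∗) to $G=1_s(x_1)+1_A(x_2)$ with $\tau=1$. We obtain
$$\overline P_m(\{s\}\times A\times\Omega)=h_\infty(1_s)\,\overline P_s(A).$$
Draw $S\sim m$, and let $S_s$ be the set of second coordinates of those members of $S$ that begin with $s$. The left side is $\Pr(S_s\cap A\ne\emptyset)$. Taking $A=\Omega$ shows that $S_s$ is nonempty with probability $h_\infty(1_s)>0$. Let $m_s$ be the law of $S_s$ given that it is nonempty. Then $\overline P_{m_s}=\overline P_s$, so $K(s)=\wp(m_s)$ by Lemma 1.

Next let $y\ne z$ lie in a set $B$ with $m_s(B)>0$. Fix $V\in\mathbb R^\Omega$ whose differences $V(i)-V(j)$, over ordered pairs $i\ne j$, are all distinct. Such vectors are dense, so it suffices to prove that $h_y(V)=h_z(V)$.

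For each outcome $v$, choose $p_v\in K(v)$ maximizing the expectation of $V$. Let $\Lambda_v$ be the law of $V(X)-h_v(V)$ for $X\sim p_v$. Consider the additive utility
$$G(x)=V(x_3)-h_{x_2}(V).$$
Its expectation is at most $0$ throughout $K^{(3)}$, and it equals $0$ whenever the last step uses $p_{x_2}$.

Take two laws of this kind that start from the same $p_0\in K_\infty$ with $p_0(s)>0$. Let them differ only in the second step from $s$, where one gives the mass $m_s(B)$ to $y$ and the other gives it to $z$. The two distributions of $G$ differ by $p_0(s)\,m_s(B)\,(\Lambda_y-\Lambda_z)$. By (∗), $\Lambda_y=\Lambda_z$.

Since $V$ is injective, there is a bijection $i\mapsto i'$ from the support of $p_y$ to that of $p_z$ with
$$V(i)-h_y(V)=V(i')-h_z(V).$$
If the support of $p_y$ contains two points $i\ne j$, then $V(i)-V(j)=V(i')-V(j')$. This forces $i=i'$, and hence $h_y(V)=h_z(V)$.

Otherwise $p_y$ and $p_z$ are point masses at $i$ and $i'$. If $i\ne i'$, assume by symmetry that $V(i)>V(i')$, and put $A=\{V>V(i')\}$. Then $\overline P_y(A)=1$, while the last claim of Lemma 1 gives $\overline P_z(A)=p_z(A)=0$. This contradicts $\theta<1$. So $i=i'$ in this case too. ∎

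With two outcomes, Theorem 5 says that a mixing action avoids dilution exactly when its probabilities are precise or its two sets $K(s)$ coincide. Suppose, for instance, that a dry block stays dry with a probability in $[0.7,0.9]$ and a wet block dries with probability $0.5$. Every sound IMA projection of this action has loss linear in the length of the plan.

## Related Work and Discussion

The closest work is that of Doan and Haddawy (1996) and Ha and Haddawy (1996), continued by Ha et al. (1998). These papers observe that flattening a projection tree into an IMA discards constraints, and they respond by keeping the tree. Their comparisons concern particular rules. Theorems 1, 4 and 5 concern all sound IMAs, and so measure the cost of the flat format itself.

Montes, Miranda, and Vicig (2019) use linear programming to enclose a single lower probability in a belief function. Sangalli, Krak, and de Campos (2025) study conservative inference in credal chains through belief functions. Formula (8) differs from outer approximation because the one-step mass assignment need not be sound. Its shortfall is covered by a budget shared across the whole plan. Theorems 2 and 3 show that this can lower the loss per step from nearly $1$ to at most $\gamma$.

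Devanur et al. (2013) prove that budget-additive functions can be approximated by coverage functions within the sharp factor $e/(e-1)$. The random covering and the uniform examples in the proof of Theorem 2 follow the pattern of their argument, adapted to additive error and nonempty focal elements. Destercke (2013) and Bérczi et al. (2025) study whether products preserve 2-monotonicity or submodularity. We know of no earlier determination of the optimal approximation error per step for a given action.

Several tools are borrowed. The replacement of one coordinate at a time in (5) is the method behind contraction inequalities (Ledoux & Talagrand 1991; Maurer 2016). The function $\varphi_\mu$ is the surplus function of an additive random utility model (McFadden 1981), whose link to optimal transport is developed by Chiong, Galichon, and Shum (2016). In that language, Theorem 1 says that a target can be met in the long run exactly when some surplus function lies between the true upper expectation and the target. Charging a clairvoyant chooser resembles the information relaxations of Brown, Smith, and Sun (2010), except that our prices must serve all utilities at once. The number $\theta$ is a coefficient of ergodicity of the kind studied by Škulj and Hable (2013).

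The results have limits. They assume additive utilities, states that record the history, and a single IMA that serves a whole class of utilities. They concern precision and make no claim about running time: like the product rule, the Budget Rule may produce exponentially many branches. The bound $\gamma$ is proved only for actions without conditions. We have not determined the optimal rate for ordinary mass assignments, or the form of Theorem 5 for actions that do not mix.
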